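\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}
\newcommand{\bb}{\bm\beta}
\newcommand{\bs}{\bm\sigma}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\vb}{\mathbf b}
\newcommand{\va}{\mathbf a}
\newcommand{\vv}{\mathbf v}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\title{The Distribution-free Phase Transition of\\ Regularized Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood estimate in logistic regression fails to exist when the two classes can be separated by a hyperplane. Cover showed that, for labels that are fair coin flips, separation occurs below two samples per parameter, for every design in general position. When the labels carry a signal, sharp thresholds have been available only under models for the features, such as the Gaussian model of Cand\`es and Sur. In this paper we find the exact phase diagram with no model for the features. Let $\kappa$ be the signal strength and $\delta$ the number of samples per parameter. With overwhelming probability, and for every design in general position, the estimate exists if $\delta>1+\cosh\kappa$ and does not exist if $\delta<1+\sech\kappa$. At every point between the two curves, each outcome occurs for some design. We also compute the worst-case exponential rate on both sides, and our bounds hold at every sample size. The first curve and its rate are exact for regularized logistic regression (RLR) with any convex regularizer that is bounded below, once the number of parameters is replaced by the dimension of its recession cone. Finally, for an arbitrary prescribed list of label probabilities, we determine the worst-case threshold to within four percent.
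\end{abstract}

\section{Introduction}\label{sec:intro}
Logistic regression is the standard way to relate a binary outcome to a vector of features, and it is usually fitted by maximizing the likelihood. The maximizer need not exist. If a hyperplane separates the two classes, the likelihood keeps increasing along its normal direction~\cite{albert}. When the number of features is comparable to the number of samples, such a hyperplane can appear by chance, even though the labels are noisy.

Regularization is the usual response. A norm penalty on the whole parameter vector always gives a finite estimate, and so does the Jeffreys-prior penalty~\cite{kosmidis}. However, many convex regularizers leave some directions free. Examples are penalties that exempt a group of covariates, seminorms, and sign or shape constraints. For these the question of existence remains.

The sharp answers to this question rest on a probabilistic model for the features, which logistic regression itself does not provide. In applications the features may be spline bases, learned representations, or the settings of a designed experiment. We therefore ask how many samples per parameter guarantee that the estimate exists, \emph{whatever the features are}.

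\subsection{Prior work}
For labels that are independent fair coins the answer is classical. Cover~\cite{cover} and Wendel~\cite{wendel} showed that the probability of separation is the same for all sets of $n$ points in general position in $\R^p$, with a transition at $n=2p$. Cand\`es and Sur~\cite{candes} located the transition for a nonzero signal and Gaussian features, and they described the estimate above it in~\cite{sur}. Later work covers elliptical features~\cite{tang} and classes of features that behave like Gaussian ones~\cite{montanari}. Salehi, Abbasi and Hassibi~\cite{salehi} characterized the performance of RLR for Gaussian features. They closed with two questions: what happens for other feature distributions, and which conditions on the regularization parameter, the oversampling ratio and the signal strength guarantee that the estimate exists?

There are two kinds of results for more general features. Precise asymptotics for fixed or nearly fixed matrices are known for other estimators and algorithms, under regularity or delocalization conditions~\cite{dudeja,gorini,lei}. Bounds on the sample size that are accurate up to constant or logarithmic factors are known under margin conditions~\cite{chardon} and in terms of halfspace depth~\cite{hayakawa}. Cover's theorem itself gives a bound for every design. A label with success probability $\pi$ can be generated by tossing a fair coin with probability $2\min(\pi,1-\pi)$ and choosing the likelier value otherwise. Keeping only the fair labels shows that $n/p>1+e^{\kappa}$ suffices at signal strength $\kappa$. As we will see, this is off by a factor that approaches two.

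The closest mathematical precedent is the upper bound theorem for polytopes~\cite{mcmullen}, and its extensions to levels in hyperplane arrangements~\cite{clarkson,mulmuley,wagner}. In particular, Wagner~\cite{wagner} showed that the moment curve maximizes the number of vertices below a given level, up to a factor of two. If all labels have the same noise level, the probability of a cell of the arrangement depends only on its level. That special case of our bound is thus a probabilistic counterpart of his theorem. In a logistic model every sample has its own noise level, and counting by levels is no longer enough.

\subsection{Summary of contributions}
We answer the existence question of~\cite{salehi} with no assumption on the distribution of the features. Let $d$ be the dimension of the recession cone of the regularizer, so that $d=p$ for maximum likelihood. We prove that, for every design in general position, the RLR estimate exists with exponentially high probability as soon as
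\begin{equation}\label{eq:curve}
\frac nd>1+\cosh\kappa~.
\end{equation}
For every regularizer, both this curve and the exponent in our bound are the best possible. When the recession cone is a subspace, we obtain an equally sharp curve, $n/d=1+\sech\kappa$, below which the estimate fails to exist for every design. The two curves meet at Cover's threshold when $\kappa=0$. The curve~\eqref{eq:curve} remains sharp for maximum likelihood with i.i.d.\ isotropic features.

We also study the case where all the label probabilities $\pi_i$ are prescribed. Here the worst-case threshold for $d$ lies between $1.92$ and $2$ times $\sum_i\pi_i(1-\pi_i)$. We have not closed this last gap.

Gaussian comparison inequalities are not available in our setting. We instead apply the random sampling method of Clarkson and Shor~\cite{clarksonshor} to both the lowest and the highest vertex of a random polyhedron. The idea of using both directions comes from proofs of the upper bound theorem~\cite{clarkson,mcmullen,mulmuley}. We combine the two resulting bounds by H\"older's inequality, with sampling probabilities chosen separately for each data point. This gives a product of one scalar factor per sample. We then show that the logarithm of this factor is a concave function of the entropy of the label, which identifies the worst case exactly.

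\section{Preliminaries}
\subsection{Notations}
Vectors and matrices are written in bold, $\|\cdot\|$ is the Euclidean norm, $\mathbf e_j$ is the $j$th standard basis vector, and logarithms are natural. We set $\rho(\theta)=\log(1+e^\theta)$. A binary variable with logit $\theta$ has mean $\rho'(\theta)$, variance $\rho''(\theta)$, and entropy
\[
H(\theta)=\rho(\theta)-\theta\rho'(\theta)~.
\]
Since $H'(\theta)=-\theta\rho''(\theta)$, the entropy is a convex decreasing function of $\theta^2$. A subspace $V\subseteq\R^n$ \emph{realizes} a pattern $\bs\in\{\pm1\}^n$ if some $\mathbf u\in V$ satisfies $\sigma_iu_i>0$ for all $i$. The \emph{recession cone} of a closed proper convex function $f$ on $\R^p$ is
\[
K=\{\vb\in\R^p:\ f(\bb+t\vb)\le f(\bb)\ \text{ for all }\bb\in\R^p,\ t\ge0\}~.
\]

\subsection{Mathematical Setup}
The design $\X\in\R^{n\times p}$ is a deterministic matrix with rows $\x_i^T$. The labels $y_i\in\{0,1\}$ are independent, with $\PP[y_i=1]=\rho'(\theta_i)$, and we write $\sigma_i=2y_i-1$. In the logistic model $\theta_i=\x_i^T\bb^*$. Our upper bounds hold for arbitrary real logits, and our extremal examples obey the model. We study the program
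\begin{equation}\label{eq:rlr}
\min_{\bb\in\R^p}\ \frac1n\sum_{i=1}^n\big[\rho(\x_i^T\bb)-y_i\x_i^T\bb\big]+\frac\lambda p f(\bb)~,\qquad\lambda>0~.
\end{equation}
Here $f:\R^p\to\R\cup\{+\infty\}$ is closed, proper, convex and bounded below. It need not be separable. The regularizer enters our results only through
\[
W=\operatorname{span}K~,\qquad W_0=K\cap(-K)~,\qquad d=\dim W~,\qquad d_0=\dim W_0~.
\]
For maximum likelihood, $d=d_0=p$. For a seminorm, $d=d_0$ is the dimension of its kernel. For the constraint $\bb\ge\mathbf 0$, we have $d=p$ and $d_0=0$. If $d=0$ the estimate always exists, so we assume $1\le d\le n$.

We say that $\X$ is in \emph{general position} if $\X\vb$ has fewer than $d$ zero entries for every nonzero $\vb\in W$. For $f=0$ this is Cover's condition. We say that the \emph{signal strength is at most $\kappa$} if
\begin{equation}\label{eq:strength}
\frac1n\sum_{i=1}^nH(\theta_i)\ge H(\kappa)~.
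\end{equation}
By Jensen's inequality, this holds whenever $\frac1n\sum_i\theta_i^2\le\kappa^2$, which is the fixed-design form of the definition used in~\cite{candes,salehi}.

\section{Main Results}\label{sec:main}
This section gives the worst-case probabilities of existence and of nonexistence over all designs. Both are expressed through one explicit rate function, which we introduce in Section~\ref{sec:rate}. The theorems are stated in Section~\ref{sec:thm}, and Section~\ref{sec:diagram} derives the phase diagram from them.

\subsection{A rate function}\label{sec:rate}
For $\kappa\ge0$, set $\mu=\tanh(\kappa/2)$. For $z>0$ and $0\le r\le1$, define
\begin{equation}\label{eq:rate}
\Lambda_\kappa(z)=\frac{1+\sqrt{\mu^2+(1-\mu^2)z^2}}2~,\qquad
I_\kappa(r)=\sup_{0<z\le1}\big[r\log z-\log\Lambda_\kappa(z)\big]~.
\end{equation}

\begin{rem}[Transfer Matrix]\label{rem:transfer}
$\Lambda_\kappa(z)$ is the largest eigenvalue of the $2\times2$ matrix
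\begin{equation}\label{eq:transfer}
M(\hat s,s)=\rho'(\kappa s)\,z^{1\{s\ne\hat s\}}~,\qquad s,\hat s\in\{\pm1\}~,
\end{equation}
which has trace $1$ and determinant $(1-\mu^2)(1-z^2)/4$. This matrix counts the sign changes in a sequence of independent labels with logit $\kappa$.
\end{rem}

\begin{rem}[Evaluation]\label{rem:eval}
As a function of $\log z$, $\log\Lambda_\kappa$ is convex. At $z=1$ it vanishes and has slope $(1-\mu^2)/2=1/(1+\cosh\kappa)$. Hence
\[
I_\kappa(r)>0\iff r<\frac1{1+\cosh\kappa}~.
\]
For positive $r$ in this range, the first-order condition in~\eqref{eq:rate} gives
\[
I_\kappa(r)=\frac r2\log\frac{\zeta^2-\mu^2}{1-\mu^2}-\log\frac{1+\zeta}2~,\qquad
\zeta=\frac{r+\sqrt{r^2+4(1-r)\mu^2}}{2(1-r)}~.
\]
\end{rem}

\subsection{Existence of the RLR estimate}\label{sec:thm}
Informally, the next two theorems say that a linear model fits noisy labels most easily when all labels are equally noisy and the model is a polynomial in one variable. Such a model spends one parameter on each sign change.

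\begin{theorem}\label{thm:main}
Assume the signal strength is at most $\kappa$. Every subspace $V\subseteq\R^n$ of dimension at most $m\le n$ satisfies
\begin{equation}\label{eq:pattern}
\PP[V\text{ realizes }\bs]\le4\,e^{-nI_\kappa(m/n)}~.
\end{equation}
Consequently, for every design in general position and every $\lambda>0$,
\begin{align}
\PP[\eqref{eq:rlr}\text{ has no solution}]&\le4\,e^{-nI_\kappa(d/n)}~,\label{eq:upper}\\
\PP[\eqref{eq:rlr}\text{ has a solution}]&\le4\,e^{-nI_\kappa(1-d_0/n)}~.\label{eq:lower}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Fix $\kappa\ge0$ and $\delta>1$. Consider any sequence of regularizers with $n/d\to\delta$ as $n\to\infty$. For each of the following statements, there are designs in general position and signals, with $\x_i^T\bb^*=\kappa$ for all $i$, for which the statement holds.
\begin{enumerate}
\item[(a)] The probability that~\eqref{eq:rlr} has no solution is $e^{-nI_\kappa(1/\delta)+o(n)}$. It tends to $1$ if $\delta<1+\cosh\kappa$.
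\item[(b)] Provided $d_0=d$, the probability that~\eqref{eq:rlr} has a solution is $e^{-nI_\kappa(1-1/\delta)+o(n)}$. It tends to $1$ if $\delta>1+\sech\kappa$.
\end{enumerate}
\end{theorem}

Both proofs are given in the Appendix. We first comment on the statements.

\begin{rem}[Assumptions]
Nothing is assumed about the norm, the conditioning, the leverages or the coherence of $\X$. Some condition like general position is needed for~\eqref{eq:upper}, because a feature that is nonzero on a single sample destroys the maximum likelihood estimate at every sample size. The bound~\eqref{eq:pattern} on complete separation needs no such condition.
\end{rem}

\begin{rem}[The Role of the Regularizer]
Existence does not depend on the value of $\lambda>0$ (Lemma~\ref{lem:exist}). In the worst case it depends on $K$ only through its dimension. Gaussian features behave differently. For example, when $\kappa=0$, their sign symmetry makes the constraint $\bb\ge\mathbf0$ act as $p$ additional fair labels, which moves the transition from $n=2p$ to $n=p$. Theorem~\ref{thm:sharp}(a) shows that no such gain holds uniformly over designs.
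\end{rem}

\begin{rem}[VC Dimension]
The bound~\eqref{eq:pattern} is false for general classes of VC dimension $m$. If all logits equal $\kappa>0$, the patterns with at most $m$ negative signs form such a class. It contains $\bs$ with high probability once $m/n$ exceeds $1/(1+e^\kappa)$ by a constant. The improvement from $1+e^\kappa$ to $1+\cosh\kappa$ therefore has to use the geometry of halfspaces.
\end{rem}

\subsection{The phase diagram and its finite-sample form}\label{sec:diagram}
\begin{cor}\label{cor:diagram}
Let $d_0=d$ and $n/d\to\delta>1$. Consider designs in general position with signal strength at most $\kappa$.
\begin{enumerate}
\item If $\delta>1+\cosh\kappa$, the probability that the estimate exists tends to $1$, uniformly over designs.
\item If $\delta<1+\sech\kappa$, this probability tends to $0$, uniformly over designs.
\item If $1+\sech\kappa<\delta<1+\cosh\kappa$, it tends to $1$ for some designs and to $0$ for others.
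\end{enumerate}
\end{cor}
\begin{proof}
The inequality $1-1/\delta<1/(1+\cosh\kappa)$ is equivalent to $\delta<1+\sech\kappa$. The claims now follow from Theorems~\ref{thm:main} and~\ref{thm:sharp} and Remark~\ref{rem:eval}.
\end{proof}
For instance, at $\kappa=1$ the two thresholds are about $1.65$ and $2.54$. The next corollary shows that, for fixed $\kappa$ and a fixed confidence level, $(1+\cosh\kappa)d+O(\sqrt d)$ samples suffice.

\begin{cor}\label{cor:finite}
Let $m_*=n/(1+\cosh\kappa)$. For $1\le m\le m_*$, the right side of~\eqref{eq:pattern} is at most
\[
4\exp\Big(-\frac{(m_*-m)^2}{4m_*}\Big)~.
\]
\end{cor}
\begin{proof}
Since $\sqrt{1-x}\le1-x/2$, we have $\Lambda_\kappa(z)^n\le e^{-m_*(1-z^2)/2}$. Choose $z^2=m/m_*$ in~\eqref{eq:rate}, and use $1-x+x\log x\ge(1-x)^2/2$ for $0<x\le1$.
\end{proof}

\section{RLR with Random Features}\label{sec:random}
Because Theorem~\ref{thm:main} holds conditionally on the design, it applies to random features with any dependence among their coordinates.

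\begin{cor}\label{cor:random}
Let $\x_1,\dots,\x_n$ be independent, and suppose each gives probability zero to every hyperplane through the origin. Suppose the labels follow the logistic model and $\E(\x_i^T\bb^*)^2\le\kappa^2$. If $n/d\ge\delta>1+\cosh\kappa$, then~\eqref{eq:rlr} has a solution with probability at least $1-5e^{-cn}$, where $c>0$ depends only on $\delta$ and $\kappa$.
\end{cor}
\begin{proof}
The design is almost surely in general position. Choose $\kappa'>\kappa$ with $\delta>1+\cosh\kappa'$. The variables $H(\theta_i)$ are independent, lie in $[0,\log2]$, and have means at least $H(\kappa)>H(\kappa')$. By Hoeffding's inequality, the signal strength is at most $\kappa'$ outside an event of exponentially small probability. Now apply~\eqref{eq:upper} conditionally on $\X$.
\end{proof}

\subsection{Unstructured case}
For $f=0$, Corollary~\ref{cor:random} is sharp even for i.i.d.\ features with mean zero and covariance $\frac1p\mathbf I_p$, which is the normalization of~\cite{salehi}. Let $U$ be uniform on $[-1,1]$, let $L_0=1,L_1,\dots$ be the orthonormal polynomials of its law, and let $\epsilon$ be an independent fair sign. Take
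\[
\x=\frac\epsilon{\sqrt p}\big(L_0(U),\dots,L_{p-1}(U)\big)^T~,\qquad\bb^*=\kappa\sqrt p\,\mathbf e_1~.
\]
The products $\epsilon_i\sigma_i$ are i.i.d.\ with logit $\kappa$, and they are independent of the $U_i$. The data are separable exactly when these products, sorted by $U_i$, change sign at most $p-1$ times. By the law of large numbers, the transition is at $n/p=1+\cosh\kappa$. Rotating the features gives the same conclusion for any signal of the same norm.

The lower curve cannot be attained with i.i.d.\ features that have a density, unless $\kappa=0$. Wagner and Welzl~\cite{wagnerwelzl} proved that i.i.d.\ points with a density contain the origin in their convex hull with at most the probability given by Wendel's formula. Applied to the points $\sigma_i\x_i$, this rules out existence for $\delta<2$. So the transition of any such feature model takes place within $[2,\,1+\cosh\kappa]$. By Theorem~\ref{thm:sharp}(b), a fixed design can do strictly better than all of these models whenever $\kappa>0$.

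\section{Prescribed Logits and Stability}\label{sec:profile}
\subsection{The threshold for a given list of logits}
Theorems~\ref{thm:main} and~\ref{thm:sharp} take the worst case over all logits of a given strength. When the logits are widely spread, it is more informative to keep them fixed and vary only the design. The relevant quantity is then the total variance of the labels,
\[
S=\sum_{i=1}^n\rho''(\theta_i)~.
\]
\begin{theorem}\label{thm:profile}
There is an absolute constant $c>0$ such that, for all logits and every subspace $V\subseteq\R^n$ of dimension at most $m$,
\begin{equation}\label{eq:profile}
\PP[V\text{ realizes }\bs]\le4\,e^{-c(1.92\,S-m)}~.
\end{equation}
For a design in general position, the same bound with $m=d$ applies to the probability that~\eqref{eq:rlr} has no solution.

Conversely, fix $\varepsilon>0$, and consider any regularizers and any nonzero logits with $S\to\infty$ and $d\ge(2+\varepsilon)S$. Then there are designs in general position and signals, with $\x_i^T\bb^*=\theta_i$, for which the probability that~\eqref{eq:rlr} has no solution tends to $1$.
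\end{theorem}
For example, suppose the features are as in Corollary~\ref{cor:random} and the single projection $\x_i^T\bb^*$ is distributed as $\kappa Z$, with $Z$ standard normal. Then any ratio $\delta>1/(1.92\,\E\rho''(\kappa Z))$ suffices. This threshold grows like $(\sqrt{2\pi}/1.92)\,\kappa\approx1.31\,\kappa$.

\subsection{Stability above the threshold}
Above the curve, the data are far from being separable. This bounds the estimate uniformly in the amount of regularization.

\begin{cor}[Stability]\label{cor:stable}
For $\delta>1+\cosh\kappa$ there is $\varepsilon>0$ with the following property. Let $\X$ be any matrix with $n\ge\delta p$, and let the signal strength be at most $\kappa$. With probability at least $1-4e^{-\varepsilon n}$, every $\vb\in\R^p$ has $\sigma_i\x_i^T\vb\le0$ for at least $\varepsilon n$ indices.

Suppose in addition that, for some $\eta>0$ and every $\vb$, at most $\varepsilon n/2$ indices satisfy $|\x_i^T\vb|<\eta\|\X\vb\|/\sqrt n$. Then, on the same event, for every $\lambda\ge0$ and every $f$ minimized at the origin, any solution of~\eqref{eq:rlr} satisfies
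\[
\frac{\|\X\hat\bb\|}{\sqrt n}\le\frac{2\log2}{\varepsilon\eta}~.
\]
\end{cor}
\begin{proof}
Delete a fixed set of $\lfloor\varepsilon n\rfloor$ samples. The remaining labels have average entropy at least $H(\kappa)-\varepsilon\log2$. By~\eqref{eq:pattern} and Corollary~\ref{cor:finite}, they are strictly separable with probability at most $4e^{-cn}$, where the same $c>0$ works for all small $\varepsilon$. There are at most $e^{n\varepsilon\log(e/\varepsilon)}$ sets to delete, so a union bound gives the first claim.

For the second claim, at least $\varepsilon n/2$ samples have $\sigma_i\x_i^T\hat\bb\le-\eta\|\X\hat\bb\|/\sqrt n$. The average loss at $\hat\bb$ is therefore at least $\varepsilon\eta\|\X\hat\bb\|/(2\sqrt n)$. Comparison with $\bb=\mathbf0$ shows that it is at most $\log2$.
\end{proof}

\section{Conclusion and Future Directions}
We extended Cover's distribution-free threshold from fair labels to the logistic model with a convex regularizer. The single threshold $\delta=2$ splits into the two curves $1+\sech\kappa$ and $1+\cosh\kappa$. Outside the region between them, the design does not affect whether the estimate exists, and we found the worst-case exponential rates exactly.

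Two questions remain open. The first is whether the constant $1.92$ in Theorem~\ref{thm:profile} can be replaced by any number below $2$. Theorem~\ref{thm:main} shows that it can when all logits have the same magnitude. In general our argument loses a little, because it uses one H\"older exponent for all samples. The second is to find the exact worst-case error of the estimate above the threshold, under a quantitative form of general position. This would be a distribution-free counterpart of the performance formulas in~\cite{salehi,sur}.

\newpage
\appendix
\section*{Appendix}
\section{A Two-sided Sampling Inequality}\label{app:sampling}
The following lemma is the only geometric ingredient in our upper bounds. A \emph{monotone kernel} is a transition probability $P(s\,|\,s')$ on $\{\pm1\}$ with $P(+1\,|\,{-1})+P(-1\,|\,{+1})\le1$.

\begin{lem}\label{lem:sampling}
Let $V\subseteq\R^n$ be a subspace of dimension at most $m$. There are a finite set $\mathcal V$ and two maps $\mathbf s,\hat{\mathbf s}:\mathcal V\to\{\pm1\}^n$ with the following properties.
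\begin{enumerate}
\item[(a)] Every pattern realized by $V$ equals $\mathbf s(\vv)$ for some $\vv\in\mathcal V$.
\item[(b)] $\mathbf s(\vv)$ and $\hat{\mathbf s}(\vv)$ differ in fewer than $m$ coordinates.
\item[(c)] For all monotone kernels $P_1,\dots,P_n$,
\[
\sum_{\vv\in\mathcal V}\prod_{i=1}^nP_i\big(s_i(\vv)\,|\,\hat s_i(\vv)\big)\le4~,\qquad
\sum_{\vv\in\mathcal V}\prod_{i=1}^nP_i\big(\hat s_i(\vv)\,|\,s_i(\vv)\big)\le4~.
\]
\end{enumerate}
\end{lem}

\begin{proof}
If $V=\{\mathbf0\}$, take $\mathcal V$ empty. Otherwise we may assume $\dim V=m$. Write $V$ as the column space of an $n\times m$ matrix with rows $\va_i^T$. A small perturbation of this matrix preserves all realized patterns, so we may assume that all of its square submatrices are nonsingular.

\medskip\noindent\emph{Construction.} For $1\le k\le m$ and $\epsilon=\pm1$, define the affine chart of level $k$,
\[
\mathcal A_{k,\epsilon}=\{\vb\in\R^m:\ b_k=\epsilon,\ \ b_l=0\text{ for }l>k\}~.
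\]
It has dimension $k-1$. The \emph{height} of a point of this chart is $b_{k-1}$, with the convention $b_0=0$. A \emph{vertex} is a point $\vv\in\mathcal A_{k,\epsilon}$ for which $B(\vv)=\{i:\va_i^T\vv=0\}$ has at least $k-1$ elements. By nonsingularity, $|B(\vv)|=k-1$, and the forms $\va_i^T\vb$ with $i\in B(\vv)$ are affine coordinates on the chart. Hence
\begin{equation}\label{eq:height}
b_{k-1}-v_{k-1}=\sum_{i\in B(\vv)}\omega_i\,\va_i^T\vb~,\qquad\vb\in\mathcal A_{k,\epsilon}~.
\end{equation}
By Cramer's rule each $\omega_i$ is, up to sign, a ratio of minors, so it is nonzero. Let $\mathcal V$ be the set of vertices of all charts, and put
\[
s_i(\vv)=-\hat s_i(\vv)=\sign\omega_i\ \ \text{ for }i\in B(\vv)~,\qquad
s_i(\vv)=\hat s_i(\vv)=\sign(\va_i^T\vv)\ \ \text{ for }i\notin B(\vv)~.
\]
Property (b) is immediate. For $\bm\tau\in\{-1,0,1\}^n$, we write
\[
\mathcal P_{k,\epsilon}(\bm\tau)=\{\vb\in\mathcal A_{k,\epsilon}:\ \tau_i\va_i^T\vb\ge0\text{ for all }i\}~.
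\]

\medskip\noindent\emph{Proof of (a).} Let $\bs$ be a realized pattern. Let $k$ be the least integer such that $\bs$ is realized by a coefficient vector supported on the first $k$ coordinates. The $k$th coordinate of this vector is nonzero, so $\mathcal P_{k,\epsilon}(\bs)$ is nonempty for some $\epsilon$.

This polyhedron is bounded. Otherwise, some nonzero $\vb$ supported on the first $k-1$ coordinates would satisfy $\sigma_i\va_i^T\vb\ge0$ for all $i$. At most $k-2$ of these inequalities would be tight, and the corresponding forms would be linearly independent on $\R^{k-1}$. A perturbation of $\vb$ within $\R^{k-1}$ would then make all the inequalities strict, contradicting the choice of $k$.

The height therefore attains its minimum over $\mathcal P_{k,\epsilon}(\bs)$ at an extreme point $\vv$, which is a vertex. Clearly $\sigma_i=s_i(\vv)$ for $i\notin B(\vv)$. Near $\vv$, the polyhedron is the orthant $\{\sigma_i\va_i^T\vb\ge0,\ i\in B(\vv)\}$. By~\eqref{eq:height}, minimality forces $\sigma_i=\sign\omega_i$ for $i\in B(\vv)$. Thus $\bs=\mathbf s(\vv)$.

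\medskip\noindent\emph{Proof of (c).} Call $\vv$ a \emph{lower vertex} of $\bm\tau$ if
\[
\tau_i=s_i(\vv)\ \text{ for }i\in B(\vv)~,\qquad\tau_i\ne-s_i(\vv)\ \text{ for }i\notin B(\vv)~.
\]
Call it an \emph{upper vertex} if the same holds with $\tau_i=-s_i(\vv)$ for $i\in B(\vv)$. By~\eqref{eq:height}, a lower vertex in $\mathcal A_{k,\epsilon}$ is the unique minimizer of the height over $\mathcal P_{k,\epsilon}(\bm\tau)$, and an upper vertex is the unique maximizer. So each chart contains at most one of each kind.

Suppose $\bm\tau$ has a lower or an upper vertex at level $k$. Near this vertex, its chart contains a point $\vb$ with $\tau_i\va_i^T\vb>0$ whenever $\tau_i\ne0$. For $l\ge k+2$ and small $\eta>0$, the two vectors $\vb\pm\eta\mathbf e_{l-1}$ satisfy the same inequalities. They are recession directions of both polyhedra of level $l$, and along them the height tends to $\pm\infty$. So $\bm\tau$ has no lower or upper vertex at any level $l\ge k+2$. It follows that only two levels, and hence four charts, can contribute. Every $\bm\tau$ thus has at most four lower vertices and at most four upper vertices.

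Now draw the $\tau_i$ independently, with $\PP[\tau_i=s]=P_i(s\,|\,{-s})$ for $s=\pm1$ and the remaining probability on $0$. This is possible because $P_i$ is monotone. We then have $\PP[\tau_i\ne-s]=P_i(s\,|\,s)$. A given $\vv$ is therefore a lower vertex with probability $\prod_iP_i(s_i(\vv)\,|\,\hat s_i(\vv))$, and an upper vertex with probability $\prod_iP_i(\hat s_i(\vv)\,|\,s_i(\vv))$. Summing over $\vv$ proves (c).
\end{proof}

\section{Useful Mathematical Tools}\label{app:tools}
The first lemma translates the existence of the estimate into statements about sign patterns. For $f=0$, part (i) is the classical criterion of~\cite{albert}.

\begin{lem}\label{lem:exist}
Let $\X$ be in general position, and let $\lambda>0$.
\begin{enumerate}
\item[(i)] The program~\eqref{eq:rlr} has no solution if and only if some nonzero $\vb\in K$ satisfies $\sigma_i\x_i^T\vb\ge0$ for all $i$.
\item[(ii)] If there is no solution, then $\X W$ realizes $\bs$.
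\item[(iii)] If there is a solution, then $(\X W_0)^\perp$ realizes $\bs$.
\end{enumerate}
\end{lem}
\begin{proof}
The $i$th loss term equals $\rho(-\sigma_i\x_i^T\bb)$. If $\vb$ is as in (i), then $\X\vb\ne\mathbf0$. From any point, the loss strictly decreases along $\vb$ while $f$ does not increase, so there is no minimizer.

Conversely, a closed proper convex function with no minimizer has a nonzero recession direction $\vb$~\cite[Theorem~27.2]{rockafellar}. The loss and $f$ are both bounded below, so each stays bounded above along a ray in this direction. For the loss, this means $\sigma_i\x_i^T\vb\ge0$ for all $i$. For $f$, it means $\vb\in K$~\cite[Theorem~8.6]{rockafellar}. This proves (i).

For (ii), take $\vb$ from (i). Fewer than $d$ of the numbers $\x_i^T\vb$ vanish, and the corresponding forms are linearly independent on $W$. A perturbation of $\vb$ within $W$ makes all the inequalities strict.

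For (iii), note that $f$ is constant along $W_0$. At a solution $\hat\bb$, the vector with entries $y_i-\rho'(\x_i^T\hat\bb)$ is therefore orthogonal to $\X W_0$. Its sign pattern is $\bs$.
\end{proof}

The second lemma describes the kernels that we will use. Fix $J>0$, and define
\begin{equation}\label{eq:uN}
u(h)=\frac12\log\frac{\cosh(h+J)}{\cosh(h-J)}~,\qquad N(h)=\frac12\log\big[4\cosh(h+J)\cosh(h-J)\big]~.
\end{equation}

\begin{lem}\label{lem:kernel}
The following statements hold for all $h,g\in\R$.
\begin{enumerate}
\item[(i)] $T_h(s\,|\,s')=\exp\big(Jss'+hs-u(h)s'-N(h)\big)$ is a monotone kernel.
\item[(ii)] $N$ is even and $u$ is odd. Moreover, $u$ is concave on $[0,\infty)$, $|u|\le J$, and $0<u'\le\tanh J$.
\item[(iii)] The numbers $x=\tanh(h+u(g))$ and $\nu=\tanh(g+u(h))$ satisfy
\[
x=N'(h)+\nu\,u'(h)~,\qquad\nu=N'(g)+x\,u'(g)~.
\]
\end{enumerate}
\end{lem}
\begin{proof}
For $s'=\pm1$ we have $2\cosh(h+Js')=e^{N(h)+u(h)s'}$. So $T_h(\cdot\,|\,s')$ is a probability distribution, with mean
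\[
\tanh(h+Js')=N'(h)+u'(h)s'~.
\]
This mean increases with $s'$, which gives (i). Part (ii) follows from~\eqref{eq:uN} and the formula $u'(h)=\sinh2J/(\cosh2h+\cosh2J)$.

For (iii), give $(s,s')$ the law proportional to $\exp(Jss'+hs+gs')$. Then $\E s=x$ and $\E s'=\nu$. The conditional laws are $T_h(s\,|\,s')$ and $T_g(s'\,|\,s)$. Averaging their means gives the two identities.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
In general position, $\X W$ has dimension $d$ and $(\X W_0)^\perp$ has dimension $n-d_0$. By Lemma~\ref{lem:exist}, the bounds~\eqref{eq:upper} and~\eqref{eq:lower} therefore follow from~\eqref{eq:pattern}. It remains to show that
\begin{equation}\label{eq:goal}
\PP[V\text{ realizes }\bs]\le4z^{-m}\Lambda_\kappa(z)^n~,\qquad0<z\le1~.
\end{equation}
By continuity we may assume $\kappa>0$ and $z<1$. Write $z=e^{-2J}$ and $t_i=\theta_i/2$, so that
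\[
\PP[\sigma_i=s]=\frac{e^{t_is}}{2\cosh t_i}~.
\]
The proof has three steps.
\begin{enumerate}
\item For an arbitrary H\"older exponent $\alpha$, we bound the probability by a product of one factor per sample.
\item We show that the logarithm of this factor is concave in the entropy of the label.
\item We choose $\alpha$ so that the factor at logit $\kappa$ equals $\Lambda_\kappa(z)$.
\end{enumerate}

\subsection{Finding a product bound}
Fix $\alpha\in(0,1)$. For $h\in\R$, define
\begin{equation}\label{eq:param}
g=\frac{1-\alpha}\alpha\,u(h)~,\qquad t=(1-\alpha)h-\alpha\,u(g)~.
\end{equation}
By Lemma~\ref{lem:kernel}(ii),
\[
\frac{dt}{dh}=(1-\alpha)\big(1-u'(g)u'(h)\big)\ge(1-\alpha)\sech^2J~.
\]
So $h\mapsto t$ is an odd increasing diffeomorphism of $\R$, and we may regard $h$ and $g$ as functions of $t$. Define the even function
\begin{equation}\label{eq:psi}
\psi(t)=(1-\alpha)N(h)+\alpha N(g)-J-\log(2\cosh t)~.
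\end{equation}
For all $s,\hat s\in\{\pm1\}$, we have the identity
\begin{equation}\label{eq:factor}
\frac{e^{ts}}{2\cosh t}\;z^{1\{s\ne\hat s\}}=e^{\psi(t)}\;T_h(s\,|\,\hat s)^{1-\alpha}\;T_g(\hat s\,|\,s)^{\alpha}~.
\end{equation}
To check it, take logarithms and use $z^{1\{s\ne\hat s\}}=e^{J(s\hat s-1)}$. The coefficient of $s\hat s$ is $J$ on both sides. The coefficients of $s$ and of $\hat s$ agree by~\eqref{eq:param}, and the constant terms agree by~\eqref{eq:psi}.

Let $h_i$ and $g_i$ correspond to $t_i$. Parts (a) and (b) of Lemma~\ref{lem:sampling}, followed by~\eqref{eq:factor}, give
\begin{align*}
\PP[V\text{ realizes }\bs]
&\le z^{-m}\sum_{\vv\in\mathcal V}\prod_{i=1}^n\frac{e^{t_is_i(\vv)}}{2\cosh t_i}\,z^{1\{s_i(\vv)\ne\hat s_i(\vv)\}}\\
&=z^{-m}e^{\sum_i\psi(t_i)}\sum_{\vv\in\mathcal V}\Big(\prod_iT_{h_i}\big(s_i(\vv)\,|\,\hat s_i(\vv)\big)\Big)^{1-\alpha}\Big(\prod_iT_{g_i}\big(\hat s_i(\vv)\,|\,s_i(\vv)\big)\Big)^{\alpha}~.
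\end{align*}
By H\"older's inequality and Lemma~\ref{lem:sampling}(c), the last sum is at most $4$. Hence, for arbitrary logits,
\begin{equation}\label{eq:product}
\PP[V\text{ realizes }\bs]\le4\exp\Big(2Jm+\sum_{i=1}^n\psi(t_i)\Big)~.
\end{equation}

\subsection{Analyzing the scalar factor}
Put $\xi=h+u(g)$, and let $x=\tanh\xi$ and $\nu$ be as in Lemma~\ref{lem:kernel}(iii). Writing a dot for the derivative in $t$, that lemma gives
\[
(1-\alpha)N'(h)\dot h+\alpha N'(g)\dot g
=x\big[(1-\alpha)\dot h-\alpha u'(g)\dot g\big]+\nu\big[\alpha\dot g-(1-\alpha)u'(h)\dot h\big]~.
\]
By~\eqref{eq:param}, the first bracket equals $1$ and the second equals $0$. Therefore
\begin{equation}\label{eq:derivative}
\psi'(t)=\tanh\xi-\tanh t~.
\end{equation}

The function $w(h)=u\big(\frac{1-\alpha}\alpha u(h)\big)$ is increasing and concave on $[0,\infty)$, and $w(0)=0$. So $w(h)/h$ is nonnegative and nonincreasing for $h>0$. It follows that
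\begin{equation}\label{eq:ratio}
\frac\xi t=\frac{1+w(h)/h}{1-\alpha-\alpha\,w(h)/h}
\end{equation}
is at least $1$ and is nonincreasing in $t>0$.

Let $G(t)=-H(2t)=t\tanh t-\log(2\cosh t)$, so that $G'(t)=t\sech^2t$. For $t>0$, equation~\eqref{eq:derivative} gives
\[
\frac{\psi'(t)}{G'(t)}=\int_1^{\xi/t}\Big(\frac{\cosh t}{\cosh rt}\Big)^2dr~.
\]
For each $r\ge1$ the integrand is nonincreasing in $t$, because $\tanh t\le r\tanh rt$. The upper limit is nonincreasing by~\eqref{eq:ratio}. So $\psi'/G'$ is nonnegative and nonincreasing. In other words, $\psi=\Psi\circ G$ for a concave nondecreasing function $\Psi$. This plays the role that Mrs.~Gerber's lemma~\cite{wynerziv} plays for binary channels. Jensen's inequality and~\eqref{eq:strength} now yield
\begin{equation}\label{eq:jensen}
\frac1n\sum_{i=1}^n\psi(t_i)\le\Psi\Big(-\frac1n\sum_{i=1}^nH(\theta_i)\Big)\le\Psi\big(-H(\kappa)\big)=\psi(\kappa/2)~.
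\end{equation}

\subsection{Finding the optimal exponent}
Since $u'\le\tanh J<1$, there is a unique $h_0>0$ with $h_0-u(h_0)=\kappa/2$. Choose
\[
\alpha=\frac{u(h_0)}{h_0+u(h_0)}\in(0,1)~.
\]
At $h=h_0$, the equations~\eqref{eq:param} then give $g=h_0$ and $t=h_0-u(h_0)=\kappa/2$. Thus
\[
\psi(\kappa/2)=N(h_0)-J-\log\big(2\cosh(\kappa/2)\big)~.
\]
The matrix in~\eqref{eq:transfer} satisfies
\[
\sum_{s=\pm1}M(\hat s,s)\,e^{u(h_0)s}=\frac{e^{-J}\,2\cosh(h_0+J\hat s)}{2\cosh(\kappa/2)}=e^{\psi(\kappa/2)}\,e^{u(h_0)\hat s}~.
\]
A positive eigenvector of a positive matrix belongs to its largest eigenvalue, so $e^{\psi(\kappa/2)}=\Lambda_\kappa(z)$. Combining this with~\eqref{eq:product} and~\eqref{eq:jensen} proves~\eqref{eq:goal}, and with it the theorem.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
The upper bounds on both probabilities follow from Theorem~\ref{thm:main} and the continuity of $I_\kappa$ on $(0,1)$. We prove the matching lower bounds.

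Let $C_n$ be the number of sign changes in $\sigma_1,\dots,\sigma_n$. When all logits equal $\kappa$, the law of large numbers gives $C_n/n\to1/(1+\cosh\kappa)$ in probability. By Remark~\ref{rem:transfer}, $\frac1n\log\E z^{C_n}\to\log\Lambda_\kappa(z)$ for every $z>0$. This limit is smooth in $\log z$, and its slope takes every value in $(0,1)$. The G\"artner--Ellis theorem~\cite[Theorem~2.3.6]{dembo} therefore gives
\begin{equation}\label{eq:ldp}
\PP[C_n\le k_n]=e^{-nI_\kappa(r)+o(n)}\qquad\text{whenever }k_n/n\to r\in(0,1)~.
\end{equation}
For a pattern $\bs$, set $\sigma_0=+1$ and define the polynomial
\[
Q_{\bs}(x)=\prod_{1\le i\le n:\ \sigma_i\ne\sigma_{i-1}}\Big(1-\frac x{i-1/2}\Big)~.
\]
It has degree at most $C_n+1$ and constant coefficient $1$, and $\sign Q_{\bs}(i)=\sigma_i$ for all $i$.

\medskip\noindent\emph{Part (a).} Let $R$ bound the absolute values of the coefficients of these $2^n$ polynomials. Pick a nonzero $\vb_1$ in the relative interior of $K$. Extend it to a basis $\vb_1,\dots,\vb_d$ of $W$, with $\vb_2,\dots,\vb_d$ so short that $\vb_1+\sum_{j\ge2}c_j\vb_j\in K$ whenever all $|c_j|\le R$. Define $\X$ on $W$ by
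\begin{equation}\label{eq:moment}
\x_i^T\vb_j=i^{\,j-1}~,
\end{equation}
and extend it linearly to $\R^p$ in any way. Let $\bb^*=\kappa\vb_1$, so that all logits equal $\kappa$. The design is in general position, because a nonzero polynomial of degree less than $d$ has fewer than $d$ roots.

If $C_n\le d-2$, the coefficients of $Q_{\bs}$ give a vector $\vb\in K$ with $\x_i^T\vb=Q_{\bs}(i)$ for all $i$. By Lemma~\ref{lem:exist}(i), there is no solution. Both claims of part (a) now follow from~\eqref{eq:ldp} and the law of large numbers.

\medskip\noindent\emph{Part (b).} Here $K=W$. For $\eta>0$, consider the subspace
\[
U=\Big\{\big(\eta^iQ(i)\big)_{i=1}^n:\ Q\text{ a polynomial},\ \deg Q\le n-d,\ \sum_{i=1}^n\eta^iQ(i)=0\Big\}~.
\]
It has dimension $n-d$ and is orthogonal to the all-ones vector $\mathbf1$. Choose $\X$ so that it maps $W$ bijectively onto $U^\perp$. Let $\vb_1\in W$ satisfy $\X\vb_1=\mathbf1$, and let $\bb^*=\kappa\vb_1$.

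For a nonconstant pattern, let $j$ be the first index with $\sigma_j\ne\sigma_1$. Call the pattern \emph{good} if $C_n+j\le n-d$. For a good pattern, put $\widetilde Q_{\bs}(x)=Q_{\bs}(x)\prod_{i=1}^{j-1}(x-i)$. This polynomial has degree at most $n-d$. It vanishes at $1,\dots,j-1$ and has sign $\sigma_i$ at every $i\ge j$.

Take $\eta$ so small that, for every good pattern, $\sum_i\eta^iQ_{\bs}(i)$ has sign $\sigma_1$ and $\sum_i\eta^i\widetilde Q_{\bs}(i)$ has sign $\sigma_j=-\sigma_1$. A combination of the two polynomials with positive coefficients then has weighted sum zero. It gives an element of $U$ with sign pattern $\bs$. This element is orthogonal to $\X W$, so no nonzero $\vb\in W$ satisfies $\sigma_i\x_i^T\vb\ge0$ for all $i$.

By compactness of the unit sphere of $W$, the last property survives small perturbations of $\X$. Among matrices with $\X\vb_1=\mathbf1$, those in general position are dense. Indeed, the relevant minors are polynomials in the entries, and the example~\eqref{eq:moment} shows that none of them vanishes identically. We may therefore take $\X$ in general position. By Lemma~\ref{lem:exist}(i), a solution exists for every good pattern.

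If $\delta>1+\sech\kappa$, the pattern is good with probability tending to $1$, because $j$ is bounded in probability and $C_n/n\to1/(1+\cosh\kappa)<1-1/\delta$. For any $\delta>1$, the pattern is good whenever $\sigma_1\ne\sigma_2$ and $\sigma_3,\dots,\sigma_n$ has at most $n-d-4$ sign changes. By~\eqref{eq:ldp}, this event has probability $e^{-nI_\kappa(1-1/\delta)+o(n)}$.\qed

\section{Proof of Theorem~\ref{thm:profile}}\label{app:profile}
\emph{Upper bound.} We use~\eqref{eq:product} with a small absolute constant $J$. Set
\[
t_0=1.6~,\qquad q_0=\frac1{1+e^{2t_0}}<0.0392~,\qquad L=\frac{\tanh t_0}{t_0}>0.576~,\qquad\alpha=LJ~.
\]
The expansions below are as $J\to0$, uniformly in $0\le t\le t_0$. Write $\tilde t=(\tanh t)/L$, which is at least $t$ on this interval.

Since $|u|\le J$ and $u(x)=J\tanh x+O(J^2)$ uniformly in $x$, the equations~\eqref{eq:param} give $h=t+O(J)$ and $g=\tilde t+O(J)$. Hence
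\[
\xi-t=\alpha h+(1+\alpha)u(g)=J\big(Lt+\tanh\tilde t\,\big)+O(J^2)~.
\]
Also, $\psi(0)=\log\cosh J-J$. Integrating~\eqref{eq:derivative}, we obtain
\begin{equation}\label{eq:expansion}
\psi(t)=-J\sech^2t+JL\big[\log\cosh\tilde t-\log\cosh t-(\tilde t-t)\tanh t\big]+O(J^2)~.
\end{equation}
By Taylor's theorem, the bracket is at most $\frac12(\tilde t-t)^2\sech^2t$. Moreover,
\[
L(\tilde t-t)\le\max_{x\ge0}\,(\tanh x-0.576\,x)=\sqrt{0.424}-0.576\,\artanh\sqrt{0.424}<0.21~,
\]
so $L(\tilde t-t)^2/2<0.039$. The quantity $\sech^2t=4\rho''(2t)$ is bounded away from zero on $[0,t_0]$. For all small enough $J$, we conclude that
\begin{equation}\label{eq:small}
\psi(t)\le-3.84\,J\rho''(2t)~,\qquad|t|\le t_0~.
\end{equation}
At $t=t_0$ the bracket in~\eqref{eq:expansion} vanishes, so $\psi(t_0)=-4Jq_0(1-q_0)+O(J^2)$. Since $4(1-q_0)>3.84$, for small enough $J$ we also have
\begin{equation}\label{eq:large}
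1-e^{\psi(t_0)}\ge3.84\,Jq_0~.
\end{equation}
Fix such a $J$.

For a sample with $|t_i|>t_0$, let $q_i=1/(1+e^{2|t_i|})$, so that $\rho''(\theta_i)\le q_i<q_0$. Generate its label as follows. With probability $q_i/q_0$, keep the sample and draw its label with logit $2t_0\sign t_i$. Otherwise, set $\sigma_i=\sign t_i$ and discard the sample. This produces the correct law for $\sigma_i$. All samples with $|t_i|\le t_0$ are kept.

If $V$ realizes $\bs$, then its projection onto the kept coordinates realizes the kept labels. Apply~\eqref{eq:product} conditionally on the kept set, and then average over this set. A sample with $|t_i|\le t_0$ contributes the factor $e^{\psi(t_i)}$. Any other sample contributes
\[
1-\frac{q_i}{q_0}\big(1-e^{\psi(t_0)}\big)~.
\]
By~\eqref{eq:small} and~\eqref{eq:large}, each factor is at most $e^{-3.84J\rho''(\theta_i)}$. This proves~\eqref{eq:profile} with $c=2J$. The statement about~\eqref{eq:rlr} follows from Lemma~\ref{lem:exist}(ii).

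\medskip\noindent\emph{Lower bound.} Order the samples by $|\theta_i|$. Take the design of Theorem~\ref{thm:sharp}(a), multiply its $i$th row by $\theta_i$, and let $\bb^*=\vb_1$. This design is in general position and has the prescribed logits. There is no solution whenever the sequence $\sigma_i\sign\theta_i$ has at most $d-2$ sign changes.

Let $C$ be the number of these changes, and let $q_i=1/(1+e^{|\theta_i|})$ for all $i$. The $q_i$ are monotone and lie in $[0,\frac12]$, so
\[
\E C=\sum_{i<n}\big[q_i(1-q_i)+q_{i+1}(1-q_{i+1})+(q_i-q_{i+1})^2\big]\le2S+\tfrac14~.
\]
Changes at non-adjacent positions are independent, so $\operatorname{Var}C\le3\,\E C$. By Chebyshev's inequality, $\PP[C\le d-2]\to1$ when $S\to\infty$ and $d\ge(2+\varepsilon)S$.\qed

\end{document}
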